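\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vs}{V_{\mathrm{strong}}}
\newcommand{\Vw}{V_{\mathrm{weak}}}
\newcommand{\Vfi}{V_{\mathrm{FI}}}
\newcommand{\Vfb}{V_{\mathrm{FB}}}

\begin{document}
\title[The Principal-Agent Problem in the Strong Formulation]{The Principal-Agent Problem in the Strong Formulation; A Dichotomy for Scalar Output and Bounded Effort}
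\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91B43, 93E20, 60H10}
\keywords{Principal-Agent Problem, Strong Formulation, Volatility Control, Tsirelson's Equation}

\begin{abstract}
We study the continuous time Principal-Agent problem under hidden action in the strong formulation, for scalar non-degenerate output, regular coefficients, compact action sets and bounded measurable contracts. If the agent only controls the drift, and a convexity condition holds, the principal's value is the same as in the weak formulation. If the agent also has a visible action, such as a choice between two volatilities or a costless binary message, and his utility increases strictly and without bound in his pay, then the principal's value is that of full information. The proof rests on a stochastic differential inclusion which restricts the drift during an arbitrarily small part of the time, and yet has no strong solution with non-zero drift. An example shows that the strong value can exceed the weak one by an arbitrarily large factor.
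\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An employer who cannot tell effort from luck has to reward results, and this is expensive. The employee must either be compensated for bearing risk or be left with a rent. The theory of \textit{Principal-Agent problems} is largely the study of this cost, which is the difference between the principal's value under \textit{Full Information} and under \textit{Hidden Action}. In this paper we show that in continuous time the very existence of this cost can depend on a modelling choice which is usually regarded as technical.

The choice is the following. The agent (he) controls a noisy output, and the principal (she) pays him according to what she observes. In the \textit{strong formulation} a Brownian motion $W$ is given, the agent selects an action adapted to $W$, and output solves the resulting stochastic differential equation (SDE). In the \textit{weak formulation} he selects a weak solution of the equation, and so controls the law of output.

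The continuous time theory began with Holmstr\"om and Milgrom \cite{HM}. It has been developed mostly in the weak formulation, by Sannikov \cite{San}, Cvitani\'c, Wan and Zhang \cite{CWZ}, Williams \cite{Wil} and many others; see the book \cite{CZ}. Cvitani\'c, Possama\"i and Touzi \cite{CPT} let the agent control the volatility as well. In that setting Chiusolo and Hubert \cite{CH} and Chiusolo, Hubert, Possama\"i and Touzi \cite{CHPT} showed that the principal does as well as if she could prescribe the quadratic variation. The drift remains subject to moral hazard.

Our starting point is the paper \cite{DH} by Djehiche and Helgesson. They regard the strong formulation as the more natural one for applications, observe that no direct treatment of it was available, and end by proposing it for future study. To obtain a tractable strong model they let the payments depend on $W$ itself, which they acknowledge to be unrealistic. We know of no general comparison of the two formulations. For a single controller the values agree under continuity assumptions on the payoff \cite{ET}, but here the payoff is chosen by the principal and need not be continuous. Hajjej, Hillairet and Mnif \cite{HHM} solve a particular model with controlled drift in the strong formulation, and recover the weak solution. Related questions of measurability are discussed by Kr\v{s}ek and Possama\"i \cite{KP} and, for zero-sum games, by Possama\"i, Touzi and Zhang \cite{PTZ}.

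Our goal is to identify the principal's value in the strong formulation. We use the model of \cite{DH}, with scalar output and continuously paid cash-flows. We assume regular coefficients, non-degenerate noise and compact action sets, and we allow all bounded measurable path-dependent contracts. Besides his hidden effort the agent may have a \textit{visible action}. This can be a choice of volatility, which is read from the output, or a message that has no effect on output or costs. The main results are as follows.
\begin{itemize}
\item Suppose that the visible action has at least two possible values, and that the agent's utility increases strictly and without bound in his pay. Then \textit{the strong value equals the Full Information value}, with or without limited liability (Theorem \ref{MainVisible}). If unbounded penalties are available, it equals the first best value.
\item Suppose that there is no visible action, and that the drifts which optimize the agent's Hamiltonian form an interval, as they do when the optimizer is unique. Then \textit{the strong value equals the weak value} (Theorem \ref{MainDrift}).
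\end{itemize}
Thus the weak formulation gives the strong value in the classical model. As soon as the agent can choose between two volatilities, however close, the strong formulation loses the cost of moral hazard altogether. In the example of Section \ref{Example} the principal's profit is then $T/2$ in the strong formulation and at most $2T^2/\sigma_0^2$ in the weak one, where $T$ is the horizon and $\sigma_0$ the least volatility.

The idea behind the first result is to let the agent certify his own effort. Through the visible action he reports the drift of output, and from the report the principal computes the implied noise $\widetilde W$. She requires the reported drift to be maximal on one small set of times and minimal on another, where both sets are publicly known functions of the past of $\widetilde W$. For an honest agent $\widetilde W=W$, and he can comply. A dishonest agent has $\widetilde W=W+\int\theta\,dt$, and the sign of his lie $\theta$ is constrained on sets which depend on the lie itself. We construct the sets so that this circular problem has no solution adapted to $W$ except $\theta=0$ (Theorem \ref{Rigidity}). This gives a test of the observed path which detects every deviation in the drift, immediately and with probability one (Theorem \ref{Verification}).

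Theorem \ref{Rigidity} descends from Tsirelson's SDE without strong solution \cite{T75}, and from the change of measure of Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST}; see also \cite{Sm,Sch}. From these works we take the idea of an infinite chain of blocks, each of which encodes the one before. The comparison of two copies of a filtration comes from Tsirelson's notion of cosiness \cite{T97}, and the use of collision probabilities from the leftover hash lemma \cite{ILL}. The examples just mentioned concern one prescribed drift. The new difficulty is that our agent is unconstrained most of the time, so that all non-zero drifts must be excluded at once, even on events of small probability.

The paper is organized as follows. In Section \ref{Preliminaries} we prove the result on differential inclusions. Section \ref{Problem} formulates the Principal-Agent problem and contains the two main theorems. Section \ref{Example} exhibits the gap between the formulations in an example. In Section \ref{LumpSum} we turn to lump-sum payments and list what is left open. Auxiliary results are collected in the Appendix.

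\section{Preliminaries}
\label{Preliminaries}

Fix $T>0$, and give spaces of continuous paths on $[0,T]$ the supremum norm. By a \textit{functional} we always mean a Borel map $(t,w)\mapsto\varphi_t(w)$ which is non-anticipative, that is, $\varphi_t(w)=\varphi_t(w_{\cdot\wedge t})$. Filtrations satisfy the usual conditions, and generated filtrations are augmented accordingly. A process which is progressive for the filtration generated by a continuous process $X$ coincides $dt\otimes d\Prob$-a.e.\ with a functional of $X$. We use this fact, and the standard measurable selection theorems for closed-valued maps, without further comment.

We call a filtration $\mathbb F=(\F_t)$ \textit{Brownian} if it is generated by a Brownian motion $B$ of some finite dimension, together with an independent random variable $\zeta$ known at time $0$.

\begin{theorem}[A Rigid Differential Inclusion]
\label{Rigidity}
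For every $\eps>0$ there is a functional $\lambda:[0,T]\times C([0,T];\R)\to\{-1,0,1\}$ with
\[
\int_0^T|\lambda_t(w)|\,dt\le\eps\qquad\text{for every path } w,
\]
which has the following property. Let $\mathbb F$ be a Brownian filtration, $W$ a real $\mathbb F$-Brownian motion and $\theta$ a bounded $\mathbb F$-progressive process. Put $\widetilde W=W+\int_0^\cdot\theta_t\,dt$. Then almost surely, for every $r\in[0,T]$,
\[
\theta_t\,\lambda_t(\widetilde W)\le0\ \text{ for a.e. } t\le r
\qquad\Longrightarrow\qquad
\theta_t=0\ \text{ for a.e. } t\le r.
\]
\end{theorem}

\begin{remark}
\label{WeakRemark}
The assumption on the filtration is essential. For every bounded functional $b$, Girsanov's theorem gives a weak solution of
\[
d\widetilde W_t=b_t(\widetilde W)\bigl(1-|\lambda_t(\widetilde W)|\bigr)\,dt+dW_t ,
\]
and its drift satisfies $\theta\lambda(\widetilde W)=0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Rigidity}]
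\textit{Step 1: Construction of $\lambda$.}
Put $\delta_1=T$ and $R_0=1$. For $n=1,2,\dots$ choose positive integers $k_n$ and then $N_n$ such that
\begin{equation}
\label{Par1}
2^{k_n}\ge 8R_{n-1}^2,\qquad \frac{2k_n}{N_n}\le 2^{-n}\min\{1,\eps/T\}.
\end{equation}
Let $\Pi_n$ be the set of vectors in $\{-1,0,1\}^{N_n}$ with exactly $k_n$ entries $+1$ and exactly $k_n$ entries $-1$. We call these vectors \textit{patterns}. Put $R_n=|\Pi_n|$ and $\delta_{n+1}=\delta_n/N_n$. Note that $N_n\ge6$ and $R_n\ge N_n\to\infty$. Once these sequences are fixed, choose $h_n\in(0,\delta_n/2]$ and $\eta_n\in(0,1]$ with
\begin{equation}
\label{Par2}
R_n\sqrt{h_n}\le2^{-n},\qquad R_n\sqrt{\eta_n}\le2^{-n}\delta_{n+2}.
\end{equation}
A pattern \textit{avoids} a set $D\subseteq\{1,\dots,N_n\}$ if it has no entry $+1$ in $D$. The proportion of such patterns is $\binom{N_n-|D|}{k_n}/\binom{N_n}{k_n}$, so
\begin{equation}
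\label{Avoid}
\#\{\pi\in\Pi_n:\pi\text{ avoids }D\}\le2^{-k_n}R_n\qquad\text{if }|D|\ge N_n/2.
\end{equation}

Divide $\R$ into $R_n$ intervals of equal standard Gaussian measure, and let $g_n:\R\to\Pi_n$ assign a different pattern to each of them. By separability we may also divide $C([0,T];\R)$ into Borel sets of diameter at most $\eta_n$, numbered $1,2,\dots$

The \textit{cells of level $n$} are the intervals $(i\delta_n,(i+1)\delta_n]\subseteq(0,T]$. Each consists of $N_n$ cells of level $n+1$, its \textit{subcells}. Let $I=(t,t+\delta_n]$ be a cell of level $n$ with $t>0$. The \textit{address} of a path $w$ for $I$ is the number $j$ of the set, in the $n$-th partition, which contains the stopped path $w_{\cdot\wedge(t-h_n)}$. The address selects one of the disjoint intervals
\[
K_j=(t-2^{1-j}h_n,\;t-2^{-j}h_n]\subset(t-h_n,t),\qquad j\ge1.
\]
Writing $w(K)$ for the increment of $w$ over $K$, we define the pattern of $I$ by
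\begin{equation}
\label{Pattern}
\pi_I(w)=g_n\bigl(w(K_j)/\sqrt{|K_j|}\bigr).
\end{equation}
The first cell of each level is given a fixed pattern. Let $\lambda^n(w)$ be equal, on the $i$-th subcell of $I$, to the $i$-th entry of $\pi_I(w)$. Finally let $\lambda_t(w)=\lambda^n_t(w)$ for the largest $n$ with $\lambda^n_t(w)\ne0$, and $\lambda_t(w)=0$ if there is no largest such $n$.

This defines a functional. In every cell of level $n$, the function $\lambda^n$ is non-zero on a proportion $2k_n/N_n$. Hence $\int_0^T|\lambda_t|\,dt\le\eps$ by \eqref{Par1}. Summing over the levels above $n$ we also get:
\begin{equation}
\label{Overwrite}
\begin{array}{l}
\text{in a cell of level $n+1$ on which $\lambda^n=\pm1$, we have $\lambda=\lambda^n$}\\
\text{outside a subset of proportion at most $2^{-n}$.}
\end{array}
\end{equation}

\textit{Step 2: A chain of cells.}
Let $|\theta|\le\Theta$. It is enough to treat a fixed rational $r$. Let $\Omega_r$ be the event that $\theta_t\lambda_t(\widetilde W)\le0$ for a.e.\ $t\le r$. We show that $\theta\le0$ a.e.\ on $[0,r]$, almost surely on $\Omega_r$. The reverse inequality is proved in the same way, using the averages of $-\theta$ and the entries $-1$.

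Suppose the claim is false. By Lebesgue's differentiation theorem and Fubini's theorem there are deterministic $t_*\in(0,r)$ and $c>0$ such that the event
\[
\Omega_*=\Omega_r\cap\{t_*\text{ is a Lebesgue point of }\theta\text{ and }\theta_{t_*}>3c\}
\]
has positive probability. For large $n$ let $I_n=(t_n,t_n+\delta_n]\subset(0,r)$ be the cell of level $n$ with $t_*+\delta_n\le t_n<t_*+2\delta_n$. Since $N_n\ge6$,
\begin{equation}
\label{Order}
t_{n+1}+\delta_{n+1}\le t_*+\delta_n/2\le t_n-h_n .
\end{equation}
Thus $I_{n+1}$ has ended when the address $j_n$ of $\widetilde W$ for $I_n$ is computed.

Let $\pi_n$ be defined by \eqref{Pattern} for the cell $I_n$, with this address $j_n$, but with the increment of $W$ in place of that of $\widetilde W$. Then $\pi_n$ is $\F_{t_n}$-measurable, uniform on $\Pi_n$, and independent of $\F_{t_n-h_n}$. The two normalized increments differ by at most $\Theta\sqrt{h_n}$, so
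\[
\Prob\bigl(\pi_n\ne\pi_{I_n}(\widetilde W)\bigr)\le R_n\Theta\sqrt{h_n}\le2^{-n}\Theta .
\]
By the Borel--Cantelli lemma, $\pi_n=\pi_{I_n}(\widetilde W)$ for all large $n$, almost surely.

Let $\bar\theta_n(i)$ be the average of $\theta$ over the $i$-th subcell of $I_n$, and put
\[
D_n=\{i:\bar\theta_n(i)\ge2c\},\qquad
A_n=\bigl\{|D_n|\ge N_n/2,\ \ \bar\theta_n(i)\le c\text{ whenever }\pi_n(i)=1\bigr\}.
\]
On $\Omega_*$ we have $\delta_n^{-1}\int_{I_n}|\theta_t-\theta_{t_*}|\,dt\to0$, hence $|D_n|/N_n\to1$. By \eqref{Overwrite}, on $\Omega_*$ the average of $\theta$ is at most $2^{-n}\Theta$ over each subcell of $I_n$ on which $\lambda^n(\widetilde W)=1$. So $A_n$ occurs for all large $n$, almost surely on $\Omega_*$. With $G_n=\bigcap_{l\ge n}A_l$ we conclude that
\begin{equation}
\label{Positive}
\lim_{n\to\infty}\Prob(G_n)>0 .
\end{equation}
By \eqref{Order}, $G_{n+1}\in\F_{t_n-h_n}$.

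\textit{Step 3: Two copies.}
Let $C$ be the constant of Lemma \ref{DriftLemma}. Fix $n_0$ so large that $I_n$ is defined and $2^{-n}\le c/(4C)$ for $n\ge n_0$. Fix also $L>n_0$, and put
\[
\mathcal G_L=\F_{t_*}\vee\sigma(B_t-B_{t_L}:t\ge t_L).
\]
On an extension of the probability space take an independent copy $B^\circ$ of $B$. Let $B'$ have the increments of $B^\circ$ on $[t_*,t_L]$ and those of $B$ elsewhere. Every random object above is a function of $(\zeta,B)$, and a prime will denote the same function of $(\zeta,B')$.

The two copies are conditionally independent and identically distributed given $\mathcal G_L$. Both $B$ and $B'$ are Brownian motions in the filtration $\widehat{\mathbb F}$ generated by $(\zeta,B,B^\circ)$. By martingale representation $W$ is a stochastic integral with respect to $B$. Hence both $W$ and $W'$ are $\widehat{\mathbb F}$-Brownian motions.

For $n_0\le n\le L$ define
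\[
q_n(\pi)=\Prob(\pi_n=\pi,\ G_{n+1}\mid\mathcal G_L),\qquad
\gamma_n=\E\sum_{\pi\in\Pi_n}q_n(\pi)^2=\Prob(\pi_n=\pi_n',\ G_{n+1},\ G_{n+1}').
\]
We prove by downward induction that
\begin{equation}
\label{Collision}
\gamma_n\le2/R_n,\qquad n_0\le n\le L.
\end{equation}
The pattern $\pi_L$ is $\F_{t_L}$-measurable and independent of $\F_{t_*}$, so it is independent of $\mathcal G_L$. Thus $q_L\le1/R_L$, and \eqref{Collision} holds for $n=L$.

Let $n<L$ and assume \eqref{Collision} for $n+1$. The addresses $j_n,j_n'$ and the events $G_{n+1},G'_{n+1}$ are $\widehat\F_{t_n-h_n}$-measurable. If the addresses differ, then $\pi_n$ and $\pi_n'$ are read from increments of $\widehat{\mathbb F}$-Brownian motions over disjoint intervals. The later pattern is then uniform given the earlier one and $\widehat\F_{t_n-h_n}$. Hence
\begin{equation}
\label{Split}
\gamma_n\le\frac1{R_n}+\Prob(j_n=j_n',\ G_{n+1},\ G_{n+1}').
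\end{equation}
If $j_n=j_n'$, then $|\widetilde W-\widetilde W'|\le\eta_n$ on $[0,t_n-h_n]$. This interval contains $I_{n+1}$, whose subcells have length $\delta_{n+2}$. By Lemma \ref{DriftLemma}, Markov's inequality and \eqref{Par2},
\[
\Prob\Bigl(j_n=j_n',\ \max_i|\bar\theta_{n+1}(i)-\bar\theta_{n+1}'(i)|\ge c\Bigr)
\le\frac{2C\sqrt{\eta_n}}{c\,\delta_{n+2}}\le\frac1{2R_n}.
\]
If the maximum is less than $c$ and $A_{n+1}$ occurs, then $\pi_{n+1}$ avoids $D'_{n+1}$. Therefore the probability in \eqref{Split} is at most
\[
\frac1{2R_n}+\Prob\bigl(G_{n+2},\ \pi_{n+1}\text{ avoids }D_{n+1}',\ |D'_{n+1}|\ge N_{n+1}/2\bigr).
\]
We condition on $\mathcal G_L$ and the second copy, and use the Cauchy--Schwarz inequality with \eqref{Avoid}. The last probability equals
\[
\E\Bigl[\one_{\{|D'_{n+1}|\ge N_{n+1}/2\}}\sum_{\pi\text{ avoids }D'_{n+1}}q_{n+1}(\pi)\Bigr]
\le\bigl(2^{-k_{n+1}}R_{n+1}\gamma_{n+1}\bigr)^{1/2}\le\frac1{2R_n},
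\]
by the induction hypothesis and \eqref{Par1}. Together with \eqref{Split} this proves \eqref{Collision}.

\textit{Step 4: Conclusion.}
Fix $n\ge n_0$ and let $L\to\infty$. Since $t_L\downarrow t_*$ and $B$ is continuous, the $\sigma$-fields $\mathcal G_L$ increase to $\F_T$. By martingale convergence, $q_n(\pi)\to\one_{\{\pi_n=\pi\}\cap G_{n+1}}$. Thus \eqref{Collision} gives $\Prob(G_{n+1})\le2/R_n$ for every $n\ge n_0$. This contradicts \eqref{Positive}.
\end{proof}

\section{The Problem}
\label{Problem}

The agent's action is a pair $a(t)=(e(t),m(t))\in E\times M$, where $E$ and $M$ are non-empty compact subsets of Euclidean spaces. Output is real valued and solves
\begin{equation}
\label{Output}
\left\{
\begin{array}{l}
dx(t)=f(t,x(t),e(t),m(t))\,dt+\sigma(t,x(t),m(t))\,dW_t,\qquad t\in(0,T],\\
x(0)=0.
\end{array}
\right.
\end{equation}
The effort $e$ is hidden and the action $m$ is visible. That is, the principal sees the \textit{observed path}
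\[
o=(x,y),\qquad y(t)=\int_0^tm(r)\,dr .
\]
A \textit{contract} is a bounded functional $s$ of $o$, with values in a closed interval $S\subseteq\R$. It specifies the cash-flow $s(t)=s_t(o)$. Limited liability is the case $S=[0,\infty)$. As in \cite{DH} we work with costs,
\begin{align*}
\J_A(a;s)&=\E\Bigl[\int_0^Tu(t,x(t),a(t),s(t))\,dt+v(x(T))\Bigr],\\
\J_P(a;s)&=\E\Bigl[\int_0^T\mathcal U(t,x(t),s(t))\,dt+\mathcal V(x(T))\Bigr].
\end{align*}
The Hidden Action model of \cite{DH} is the case in which $M$ is a single point. We make the following assumptions.
\begin{description}
\item[(PA1)] The functions $f$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in the other variables. Moreover $\sigma\ge\sigma_0>0$.
\item[(PA2)] The functions $u$, $\mathcal U$ and $\mathcal V$ are continuous. Uniformly in $t$, in $a$ and in $s$ in compact sets, $u$ is bounded and Lipschitz in $x$, and $\mathcal U$ and $\mathcal V$ have polynomial growth in $x$. The function $v$ is $C^3$, and $v',v'',v'''$ are bounded.
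\end{description}

\begin{remark}
\label{VolRemark}
There are two basic examples of a visible action. If $f$, $\sigma$ and $u$ do not depend on $m$, it is a costless message. If $m\mapsto\sigma(t,x,m)$ is injective, it is a choice of volatility, and then contracts depend on output alone. Indeed, by (PA1) the sums of squared increments of $x$ along dyadic partitions converge almost surely to $\int_0^\cdot\sigma^2dt$, whatever the action. So $y$ is almost surely given by one fixed functional of $x$.
\end{remark}

\begin{definition}
Fix a real Brownian motion $W$, and let $\mathbb F$ be the filtration that it generates. A \textit{strong action} is any $\mathbb F$-progressive process $a$ with values in $E\times M$. Its output is the unique solution of \eqref{Output}.

A \textit{weak action} consists of a filtered probability space, a Brownian motion $W$ on it, and progressive processes $(a,x)$ satisfying \eqref{Output}, such that the filtration is generated by $o$.
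\end{definition}

In either formulation the two parties face the following problems.

\medskip
\noindent\textbf{The Agent's problem:} Given a contract $s$, find an action which minimizes $\J_A(\cdot\,;s)$. Such an action is called a \textit{best response}.

\medskip
\noindent\textbf{The Principal's problem:} Minimize $\J_P(a;s)$ over all contracts $s$ and best responses $a$ which satisfy the participation constraint $\J_A(a;s)\le w_0$, where $w_0\in\R$ is given.

\medskip
We denote the principal's infimum by $\Vs$ or $\Vw$, with $\inf\emptyset=+\infty$. The \textit{Full Information value} $\Vfi$ is defined like $\Vs$, except that a contract may be any bounded $S$-valued functional of $(o,\int_0^\cdot e\,dt,W)$. For the \textit{first best value} $\Vfb$ we drop incentive compatibility. It is the infimum of $\J_P$ over all \textit{plans}, by which we mean pairs of a strong action and a bounded $\mathbb F$-progressive $S$-valued cash-flow with $\J_A\le w_0$. Clearly
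\begin{equation}
\label{Trivial}
\Vfb\le\Vfi\le\Vs .
\end{equation}

By It\^o's formula we may replace $u$ by $u+fv'+\frac12\sigma^2v''+v(0)/T$, and $v$ by $0$. This preserves (PA2), as well as the conditions (PA3) and (PA4) below. In all proofs we therefore take $v=0$.

\subsection{Hidden Action in the presence of a visible action}

A \textit{test} is a Borel map $\tau$ from observed paths to $[0,T]$ such that $\one_{\{t\le\tau(o)\}}$ is a functional. We think of $\tau$ as the time at which the agent is caught, with $\tau=T$ if he never is. The next theorem says that every strong action is close to one whose drift can be verified. It does not involve the preferences of either party.

\begin{theorem}[Verification of Hidden Actions]
\label{Verification}
Let (PA1) hold and let $M$ have at least two points. For every strong action $\bar a$ and every $\eps>0$ there are a test $\tau$ and a strong action $a^*$, with observed path $o^*=(x^*,y^*)$, such that the following holds.
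\begin{enumerate}
\item[(i)] Almost surely, $a^*=\bar a$ outside a set of times of measure at most $\eps$.
\item[(ii)] The process $y^*$ generates $\mathbb F$, and $\tau(o^*)=T$ almost surely.
\item[(iii)] If $a$ is any strong action, with observed path $o=(x,y)$, then almost surely $o=o^*$ on $[0,\tau(o)]$ and
\[
f(t,x(t),a(t))=f(t,x^*(t),a^*(t))\qquad\text{for a.e. }t\le\tau(o).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: The visible action.}
Write $\bar a=(\bar e,\bar m)$ and fix $m_0\ne m_1$ in $M$. Enumerate the rational triples $(q_i,q_i',r_i)$, $i\ge1$, with $0<q_i<q_i'<T$. Choose inductively disjoint, compact, nowhere dense sets $C_i\subset(q_i,q_i')$ with $0<|C_i|\le2^{-i-1}\eps$. On $C_i$ let $m^*=m_1$ if $W_{q_i}>r_i$, and $m^*=m_0$ otherwise. Outside $\bigcup_iC_i$ let $m^*=\bar m$.

The process $m^*$ is progressive, and the path of $y^*=\int_0^\cdot m^*dt$ up to time $q_i'$ reveals whether $W_{q_i}>r_i$. Since $W$ is continuous, $y^*$ generates $\mathbb F$. We write $\bar e(t)=\bar e_t(W)$ and $m^*(t)=m^*_t(W)$, with functionals taking values in $E$ and $M$.

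\textit{Step 2: The effort.}
Let $\lambda$ be given by Theorem \ref{Rigidity} for $\eps/2$, and put
\[
F_t(x,w)=
\begin{cases}
\max_{e\in E}f(t,x,e,m^*_t(w))&\text{if }\lambda_t(w)=1,\\
f(t,x,\bar e_t(w),m^*_t(w))&\text{if }\lambda_t(w)=0,\\
\min_{e\in E}f(t,x,e,m^*_t(w))&\text{if }\lambda_t(w)=-1.
\end{cases}
\]
This function is bounded and uniformly Lipschitz in $x$. Let $x^*$ be the solution of
\begin{equation}
\label{Honest}
dx^*(t)=F_t(x^*(t),W)\,dt+\sigma(t,x^*(t),m^*_t(W))\,dW_t,\qquad x^*(0)=0 .
\end{equation}
Let $e^*=\bar e$ where $\lambda(W)=0$. Elsewhere let $e^*(t)$ be a measurably selected maximizer or minimizer in the definition of $F_t(x^*(t),W)$. Then $a^*=(e^*,m^*)$ has output $x^*$ and satisfies (i). Since $y^*$ generates $\mathbb F$, there is a bounded functional $\hat f$ with
\[
\hat f_t(y^*)=F_t(x^*(t),W),\qquad dt\otimes d\Prob\text{-a.e.}
\]
For any path $y$ we regard $\hat f(y)$ as the drift reported by the agent.

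\textit{Step 3: The test.}
The principal needs a stochastic integral which is defined path by path. We use a fast approximation, in the spirit of \cite{Kar}. Given a continuous path $o=(x,y)$, let $m_t$ be the left derivative of $y$ at $t$ if it exists and lies in $M$, and let $m_t=m_0$ otherwise. Put $H_t=1/\sigma(t,x(t),m_t)$, with $H_t=0$ for $t<0$, and
\[
H^n_t=\frac1{b_n}\int_{t-b_n}^tH_r\,dr,\qquad
Q_t=\sum_{n\ge1}\int_0^t|H^n_r-H_r|^2dr .
\]
We choose the constants $b_n>0$ so small that $\E\,Q_T(o^*)<\infty$. Let
\[
w^n_t=\int_0^tH^n_r\,dx(r)-\int_0^tH_r\hat f_r(y)\,dr .
\]
Since $H^n$ is Lipschitz in time, the first integral is defined for every path through integration by parts.

We say that $o$ \textit{passes at time $t$} if $Q_t<\infty$, the sequence $w^n$ converges uniformly on $[0,t]$ to a path $w$, and
\begin{equation}
\label{Pass}
m_r=m^*_r(w),\qquad\hat f_r(y)=F_r(x(r),w)\qquad\text{for a.e. }r\le t .
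\end{equation}
This is a Borel condition on $o_{\cdot\wedge t}$, and it implies the same condition at all earlier times. Hence the supremum $\tau(o)$ of the rational times at which $o$ passes is a test.

\textit{Step 4: Analysis of the test.}
Let $a$ be any strong action, and put
\[
\theta_t=\frac{f(t,x(t),a(t))-\hat f_t(y)}{\sigma(t,x(t),m(t))},\qquad
\widetilde W=W+\int_0^\cdot\theta_t\,dt .
\]
Then $\theta$ is bounded and progressive, and $w^n-\widetilde W=\int_0^\cdot(H^n-H)\,dx$. Consider the stopping times $\rho_k=\inf\{t:Q_t>k\}\wedge T$. As $Q$ is left-continuous, $Q_{\rho_k}\le k$. By (PA1) and Doob's inequality,
\[
\E\sum_{n\ge1}\sup_{t\le\rho_k}|w^n_t-\widetilde W_t|^2<\infty .
\]
So almost surely $w^n\to\widetilde W$ uniformly on $[0,t]$ for every $t$ with $Q_t<\infty$. For $a=a^*$ we have $Q_T<\infty$ and $\widetilde W=W$, so \eqref{Pass} holds up to time $T$. This proves (ii).

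For a general $a$, \eqref{Pass} holds on $[0,\tau(o)]$ with $w=\widetilde W$. Where $\lambda_t(\widetilde W)=1$, the reported drift is thus the largest one available given $x(t)$ and $m(t)$, and so $\theta_t\le0$. Likewise $\theta_t\ge0$ where $\lambda_t(\widetilde W)=-1$. Theorem \ref{Rigidity} shows that $\theta=0$ a.e.\ on $[0,\tau(o)]$. On this interval, therefore, $\widetilde W=W$, $m=m^*$ a.e., and $x$ solves \eqref{Honest}. Pathwise uniqueness up to the stopping time $\tau(o)$ gives $x=x^*$ there, and (iii) follows.
\end{proof}

\begin{remark}
Step 4 applies unchanged if $a$ is progressive for a larger Brownian filtration in which $W$ is a Brownian motion. So the agent cannot defeat the test by using an initial lottery or independent Brownian motions of his own.
\end{remark}

To turn the test into a contract, the principal must be able to compensate the agent for the change from $\bar a$ to $a^*$. We therefore assume:
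\begin{description}
\item[(PA3)] The interval $S$ is unbounded above, $u$ is strictly decreasing in $s$, and $u\to-\infty$ as $s\to+\infty$, uniformly in $(t,x,a)$.
\end{description}

\begin{theorem}[Hidden Action and Full Information]
\label{MainVisible}
Let (PA1)--(PA3) hold and let $M$ have at least two points. Then
\[
\Vs=\Vfi .
\]
If in addition $S=\R$ and $u\to+\infty$ as $s\to-\infty$, uniformly in $(t,x,a)$, then $\Vs=\Vfb$.
\end{theorem}

\begin{proof}
Let $(\bar a,\bar s)$ be a plan with output $\bar x$, and write $\bar u(t)=u(t,\bar x(t),\bar a(t),\bar s(t))$. We call the plan \textit{sustainable} if there is a constant $\underline s\in S$ such that
\begin{equation}
\label{Sustain}
\E\int_\tau^T\bar u(t)\,dt\le\E\int_\tau^Tu(t,x'(t),a'(t),\underline s)\,dt
\end{equation}
for every stopping time $\tau\le T$ and every strong action $a'$, with output $x'$, that agrees with $\bar a$ up to $\tau$.

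A plan which comes from a Full Information contract and a best response is sustainable. To see this, let $\underline s$ be the infimum of the contract. The actions $a'$ and $\bar a$ have the same running cost up to $\tau$, and afterwards the pay is at least $\underline s$. So \eqref{Sustain} follows from the optimality of $\bar a$. Under the additional assumption of the theorem every plan is sustainable, since we may take $\underline s$ very negative. By \eqref{Trivial} it now suffices to prove that $\Vs\le\J_P(\bar a;\bar s)$ for every sustainable plan.

By the usual stability estimate for \eqref{Output}, and since $u(\cdot,\underline s)$ is bounded and Lipschitz in $x$, there is a constant $K$ with the following property. If two strong actions with outputs $x,x'$ are both equal to $a$ after a stopping time $\tau$, then
\begin{equation}
\label{Stability}
\E\int_\tau^T|u(t,x,a,\underline s)-u(t,x',a,\underline s)|\,dt
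\le K\,\E\bigl[(T-\tau)\,(1\wedge|x(\tau)-x'(\tau)|)\bigr].
\end{equation}

Fix $\eps>0$, take $a^*$ and the test $\tau$ from Theorem \ref{Verification}, and put $\Delta_t=1\wedge\sup_{r\le t}|x^*(r)-\bar x(r)|$. Let $s^*(t)$ be the smallest $s\ge\bar s(t)$ such that
\begin{equation}
\label{Bonus}
u(t,x^*(t),a^*(t),s)\le\bar u(t)-K\Delta_t .
\end{equation}
By (PA3) this is a progressive process, bounded uniformly in $\eps$. Since $o^*$ generates $\mathbb F$, we have $s^*=\hat s(o^*)$ a.e.\ for a bounded $S$-valued functional $\hat s$. The principal offers the contract
\[
s^\eps_t(o)=\hat s_t(o)\one_{\{t\le\tau(o)\}}+\underline s\,\one_{\{t>\tau(o)\}} .
\]
Let $e^\circ(t)$ be a progressive minimizer of $u(t,x^*(t),e,m^*(t),s^*(t))$ over those $e\in E$ which give the same drift at $(t,x^*(t),m^*(t))$ as $e^*(t)$. Denote the minimum by $u^\circ(t)$. The action $a^\circ=(e^\circ,m^*)$ has observed path $o^*$. Hence, by \eqref{Bonus},
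\[
\J_A(a^\circ;s^\eps)=\E\int_0^Tu^\circ(t)\,dt\le\E\int_0^T\bar u(t)\,dt\le w_0 .
\]

We claim that $a^\circ$ is a best response. Let $a$ be any strong action, with observed path $o$, and write $\tau=\tau(o)$. By Theorem \ref{Verification}(iii), its running cost on $[0,\tau]$ is at least $u^\circ$. Let $a'$ equal $\bar a$ up to $\tau$ and $a$ afterwards. Then $x(\tau)=x^*(\tau)$ and $x'(\tau)=\bar x(\tau)$. Using \eqref{Stability}, then \eqref{Sustain} and the monotonicity of $\Delta$, and then \eqref{Bonus}, we get
\begin{align*}
\E\int_\tau^Tu(t,x,a,\underline s)\,dt
&\ge\E\int_\tau^T\bigl(u(t,x',a',\underline s)-K\Delta_\tau\bigr)dt\\
&\ge\E\int_\tau^T\bigl(\bar u(t)-K\Delta_t\bigr)dt
\ \ge\ \E\int_\tau^Tu^\circ(t)\,dt .
\end{align*}
This proves the claim, and so $\Vs\le\J_P(a^\circ;s^\eps)$.

Finally let $\eps=2^{-n}\to0$. Theorem \ref{Verification}(i) and Gronwall's lemma give $\E\sup_t|x^*(t)-\bar x(t)|^2=O(\eps)$. By the Borel--Cantelli lemma, $x^*\to\bar x$ uniformly almost surely, and for a.e.\ $(t,\omega)$ we have $a^*=\bar a$ for large $n$. Fix such a point and $\delta>0$. As $u$ is continuous and strictly decreasing in $s$, \eqref{Bonus} holds at $s=\bar s(t)+\delta$ for large $n$. Thus $s^*\to\bar s$ a.e. The cash-flows and all moments of the outputs are bounded uniformly in $n$. By (PA2), $\J_P(a^\circ;s^\eps)\to\J_P(\bar a;\bar s)$.
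\end{proof}

\subsection{Hidden Action in the absence of a visible action}

Now let $M$ be a single point, and omit $m$ from the notation. We introduce the agent's minimized Hamiltonian and the set of drifts which attain it:
\begin{align*}
\Ham(t,x,z,s)&=\min_{e\in E}\{u(t,x,e,s)+zf(t,x,e)\},\\
\mathcal D(t,x,z,s)&=\{f(t,x,e):e\text{ attains this minimum}\}.
\end{align*}
\begin{description}
\item[(PA4)] For all $(t,x,z,s)$ the set $\mathcal D(t,x,z,s)$ is an interval, possibly a point.
\end{description}
This holds if the minimizer is unique. It also holds if $E$ is convex, $f$ is affine in $e$ and $u$ is convex in $e$.

An optimal feedback need not give a strongly solvable equation, so a given contract may fail to have a strong best response; compare \cite{T75,Ust}. We must therefore perturb the contract. The perturbation has to keep the intended effort optimal when the agent is indifferent, and there is no terminal payment with which to correct errors.

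\begin{theorem}[Equivalence under Pure Drift Control]
\label{MainDrift}
Let (PA1), (PA2) and (PA4) hold and let $M$ be a single point. Then $\Vs=\Vw$.
\end{theorem}

\begin{proof}
Let $\Prob^0$ be the law of the solution of $dx=\sigma(t,x)\,dW$, $x(0)=0$. Under $\Prob^0$ the filtration of $x$ is generated by the Brownian motion $\int\sigma^{-1}dx$. For a functional $\varphi$ with $|\varphi|\le\sup|f|$, let $\Prob^\varphi$ be the law of the weak solution of
\begin{equation}
\label{Feedback}
dx(t)=\varphi_t(x)\,dt+\sigma(t,x(t))\,dW_t,\qquad x(0)=0 .
\end{equation}
By Girsanov's theorem it is unique and equivalent to $\Prob^0$, and the densities are uniformly bounded in each $L^p(\Prob^0)$, $p<\infty$. Weak actions correspond to $E$-valued functionals of $x$. For any action, strong or weak, choose $\varphi$ with
\begin{equation}
\label{Projection}
\varphi_t(x)=\E[f(t,x(t),e(t))\mid x(r),\,r\le t],\qquad dt\otimes d\Prob\text{-a.e.}
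\end{equation}
Then $x-\int\varphi\,dt$ is a martingale in the filtration of $x$, with bracket $\int\sigma^2dt$. So the output has law $\Prob^\varphi$.

\textit{Step 1: The Agent's problem.}
Given a contract $s$, let $(Y,Z)$ solve under $\Prob^0$ the backward equation
\begin{equation}
\label{BSDE}
Y_t=\int_t^T\Ham(r,x(r),Z_r,s_r)\,dr-\int_t^TZ_r\,dx(r);
\end{equation}
see Theorem \ref{BSDEThm}. We regard $Z$ as a functional of $x$. The equation holds along the output of any action, and taking expectations gives
\begin{equation}
\label{Gap}
\J_A(e;s)=Y_0+\E\int_0^T\bigl\{u(t,x,e,s)+Zf(t,x,e)-\Ham(t,x,Z,s)\bigr\}\,dt .
\end{equation}
The integrand is non-negative, and it vanishes for a measurably selected functional $e^\sharp$. So the agent's weak infimum is $Y_0$.

His strong infimum is the same, by a familiar approximation. By a \textit{step functional} we mean one that takes finitely many values and that, on each interval $(t_i,t_{i+1}]$ of some finite grid, is constant in time and determined by the path up to $t_i$. Choose $E$-valued step functionals converging to $e^\sharp$ in $dt\otimes d\Prob^0$-measure. Each defines a strong action, obtained by solving \eqref{Output} interval by interval. The integrands in \eqref{Gap} are bounded by a multiple of $1+|Z|$, so they tend to $0$ in $L^2(dt\otimes d\Prob^0)$. By the bound on the densities the costs tend to $Y_0$.

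In both formulations, therefore, an action is a best response if and only if it attains the minimum in $\Ham(t,x,Z,s)$ almost everywhere. The agent's cost is then $Y_0$.

\textit{Step 2: $\Vw\le\Vs$.}
The drift of a strong best response lies in the compact interval $\mathcal D(t,x,Z,s)$, whose endpoints are adapted to $x$. Hence its projection $\varphi$ in \eqref{Projection} lies there too. By measurable selection $\varphi$ is the drift of a weak best response. This response gives the same law of output, and thus the same $\J_P$.

\textit{Step 3: Two barriers.}
For the converse, fix a contract $s$ with values in a compact interval $S_0\subseteq S$, and a weak best response with drift $\varphi$ and cost $Y_0\le w_0$. Put $\alpha=(Z,s,\varphi)$ and
\[
\Ham^+(t,x,z)=\max_{s\in S_0}\Ham(t,x,z,s),\qquad\Ham^-(t,x,z)=\min_{s\in S_0}\Ham(t,x,z,s).
\]
Let $(Y^\pm,Z^\pm)$ solve \eqref{BSDE} with $\Ham^\pm$ in place of $\Ham$. By Theorem \ref{BSDEThm}, $Y^-\le Y\le Y^+$, and $Z^\pm_t=z^\pm(t,x(t))$ for Borel functions $z^\pm$. Define the non-empty closed subsets of $\R^3$
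\begin{align*}
\Gamma(t,x)&=\{(z,s,\phi):s\in S_0,\ \phi\in\mathcal D(t,x,z,s)\},\\
\Gamma^\pm(t,x)&=\{(z,s,\phi)\in\Gamma(t,x):z=z^\pm(t,x),\ \Ham(t,x,z,s)=\Ham^\pm(t,x,z)\}.
\end{align*}
By Step 1, $\alpha_t\in\Gamma(t,x(t))$ a.e. Let $\rho^\pm\le T$ be the first time at which $Y=Y^\pm$. By strict comparison,
\begin{equation}
\label{Absorbed}
\alpha_t\in\Gamma^\pm(t,x(t))\qquad\text{for a.e. }t\ge\rho^\pm .
\end{equation}
For $\beta\in\R^3$ let $\psi(t,x,\beta)$ and $\psi^\pm(t,x,\beta)$ be Borel selections of a point nearest to $\beta$ in $\Gamma(t,x)$ and in $\Gamma^\pm(t,x)$.

\textit{Step 4: New contracts.}
Choose step functionals $\beta^n\to\alpha$ in $L^2(dt\otimes d\Prob^0)$. Put
\[
(\tilde Z^n_t,\tilde s^n_t,\tilde\varphi^n_t)=\psi(t,x(t),\beta^n_t),\qquad
\tilde Y^n_t=Y_0-\int_0^t\Ham(r,x,\tilde Z^n,\tilde s^n)\,dr+\int_0^t\tilde Z^n\,dx .
\]
The triple is within $2|\beta^n_t-\alpha_t|$ of $\alpha_t$. The function $\Ham$ is continuous, and bounded by a multiple of $1+|z|$ for $s\in S_0$. Along a subsequence we therefore have $\beta^n\to\alpha$ a.e., and $\tilde Y^n\to Y$ uniformly almost surely.

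Let $\tau_n$ be the first time at which $\tilde Y^n$ meets $Y^+$ or $Y^-$. Such a time exists, because $\tilde Y^n$ starts between the barriers and $Y^+_T=Y^-_T=0$. Let the sign $\pm$ refer to the barrier which is met, with $+$ in case of a tie. Define
\[
\alpha^n_t=(Z^n_t,s^n_t,\varphi^n_t)=
\begin{cases}
\psi(t,x(t),\beta^n_t)&\text{for }t\le\tau_n,\\
\psi^\pm(t,x(t),\beta^n_t)&\text{for }t>\tau_n .
\end{cases}
\]
Let $Y^n$ equal $\tilde Y^n$ up to $\tau_n$ and $Y^\pm$ afterwards. Then $(Y^n,Z^n)$ solves \eqref{BSDE} for the contract $s^n$. Moreover $Y^n_0=Y_0$ and $\varphi^n\in\mathcal D(t,x,Z^n,s^n)$.

We claim that $\alpha^n\to\alpha$ a.e. Fix a typical path and time $t$. If $t<\rho^+$, then $Y^+-Y$ has a positive minimum on $[0,t]$, so for large $n$ the process $\tilde Y^n$ does not meet $Y^+$ there. The same holds for the lower barrier. By \eqref{Absorbed}, for large $n$ the set onto which $\beta^n_t$ is projected contains $\alpha_t$. Hence $|\alpha^n_t-\alpha_t|\le2|\beta^n_t-\alpha_t|\to0$.

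\textit{Step 5: Strong solvability.}
Consider \eqref{Feedback} with drift $\varphi^n$. Every solution has a law equivalent to $\Prob^0$, so the choice of versions does not matter. The grid of $\beta^n$ and the stopping time $\tau_n$ divide $[0,T]$ into finitely many intervals. On each of them the drift is a bounded Borel function of $(t,x(t))$, chosen from a finite list according to the path up to the left endpoint. Applying Theorem \ref{Veretennikov} on one interval after another gives pathwise uniqueness. By the Yamada--Watanabe theorem \cite{YW}, the equation has a strong solution.

Along this solution select a minimizer $e^n$ in $\Ham(t,x,Z^n,s^n)$ with drift $\varphi^n$. By Step 1 it is a strong best response to $s^n$, with cost $Y_0\le w_0$. Since $\varphi^n\to\varphi$ boundedly, the densities of $\Prob^{\varphi^n}$ converge to that of $\Prob^\varphi$ in $L^2(\Prob^0)$. Since also $s^n\to s$ boundedly, (PA2) shows that $\J_P(e^n;s^n)$ converges to the principal's cost under the given weak contract. Hence $\Vs\le\Vw$.
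\end{proof}

\subsection{Conclusion}
Under (PA1)--(PA4) the strong formulation produces no value of its own. It gives either the weak value or the Full Information value, according to whether $M$ has one point or more. We draw two consequences.
\begin{itemize}
\item For pure drift control, Theorem \ref{MainDrift} justifies the use of the weak formulation, as far as the principal's value is concerned.
\item With a visible action, the contracts adapted to the noise in \cite{DH} require no extra information: by Theorem \ref{Verification} the principal can extract $W$ from the agent and check it. We do not offer this as a practical remedy for moral hazard, since the test uses the observed path on arbitrarily fine scales. We see it as a reason to use the weak formulation in models with volatility control or continuous reporting. The deviations of Remark \ref{WeakRemark} are natural feedback rules, and the strong formulation forbids them.
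\end{itemize}

\section{A Solved Example}
\label{Example}

We take the example in Section 5 of \cite{DH}, now with bounded effort, limited liability and path-dependent contracts. Let $E=[0,1]$, $S=[0,\infty)$, $w_0=0$, and
\[
dx(t)=e(t)\,dt+\sigma(m(t))\,dW_t,\qquad x(0)=0,
\]
where $\sigma\ge\sigma_0>0$ is continuous on $M$, and possibly constant. The costs are
\[
\J_A=\E\int_0^T\Bigl(\frac{e(t)^2}2-s(t)\Bigr)dt,\qquad
\J_P=\E\Bigl[\int_0^Ts(t)\,dt-x(T)\Bigr].
\]
All our assumptions hold. If $\varrho=-\J_A\ge0$ denotes the agent's rent, the principal's profit is
\begin{equation}
\label{Profit}
-\J_P=\E\int_0^T\Bigl(e(t)-\frac{e(t)^2}2\Bigr)dt-\varrho\le\frac T2-\varrho .
\end{equation}

Under Full Information she can pay $1/2$ as long as $\int_0^te\,dr=t$, and nothing afterwards. Then $e\equiv1$ is a best response and $\varrho=0$. By Theorem \ref{MainVisible},
\begin{equation}
\label{ExStrong}
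-\Vs=\frac T2\qquad\text{if $M$ has at least two points.}
\end{equation}
We now show that, for every $M$,
\begin{equation}
\label{ExWeak}
-\Vw<\frac T2\qquad\text{and}\qquad-\Vw\le\frac{2T^2}{\sigma_0^2}.
\end{equation}

Fix a contract and a weak best response. Let $Y_t=\E[\int_t^T(s-e^2/2)\,dr\mid\F_t]$ be the agent's continuation utility in the filtration of this response. It is bounded, and $\E Y_0=\varrho$. The Kunita--Watanabe decomposition gives
\[
dY_t=\bigl(e(t)^2/2-s(t)\bigr)dt+Z_t\,\sigma(m(t))\,dW_t+dN_t ,
\]
where $N$ is a square integrable martingale orthogonal to $W$. For any other progressive effort $e'$, the measure $\Prob'$ with density $\mathcal E(\int(e'-e)\sigma^{-1}dW)_T$ defines a weak action with effort $e'$, and $N$ remains a martingale under it. The agent's utility from this action is
\[
\varrho+\E'\int_0^T\Bigl\{\Bigl(Ze'-\frac{e'^2}2\Bigr)-\Bigl(Ze-\frac{e^2}2\Bigr)\Bigr\}dt .
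\]
Optimality forces $e$ to be the point of $[0,1]$ nearest to $Z$, so $e\le|Z|$. It also forces $Y\ge0$, since on $\{Y_t<0\}$ the agent would gain by exerting no effort after $t$.

Let $\kappa\ge\sigma_0^{-2}$, and apply It\^o's formula to the increasing concave function $1-\exp(-\kappa y)$. The terms which come from $s$, and from the bracket and the jumps of $N$, are non-positive. Therefore
\[
\E\bigl[1-\exp(-\kappa Y_t)\bigr]+\frac\kappa2(\kappa\sigma_0^2-1)\,\E\int_0^t\exp(-\kappa Y_r)\,e(r)^2dr\le\kappa\varrho .
\]
Using this with $\kappa$ and with $2\kappa$ we find
\[
\E\bigl[1-\exp(-\kappa Y_t)\bigr]\le\kappa\varrho,\qquad
\E\int_0^T\exp(-2\kappa Y_t)\,e(t)^2dt\le\frac{2\varrho}{\kappa\sigma_0^2}.
\]
Since $e\le e\exp(-\kappa Y)+1-\exp(-\kappa Y)$, the Cauchy--Schwarz inequality and \eqref{Profit} give
\begin{equation}
\label{RentBound}
-\J_P\le\Bigl(\frac{2T\varrho}{\kappa\sigma_0^2}\Bigr)^{1/2}+\kappa T\varrho-\varrho .
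\end{equation}
So the profit is small when the rent is small. Together with \eqref{Profit} this proves the first part of \eqref{ExWeak}, which implies the second if $\sigma_0^2<2T$. If $\sigma_0^2\ge2T$ we take $\kappa=1/(2T)$. The right side of \eqref{RentBound} is then $2T\sqrt\varrho/\sigma_0-\varrho/2\le2T^2/\sigma_0^2$.

In the weak formulation the profit thus vanishes as the noise grows. By Theorem \ref{MainDrift} the same is true in the strong formulation when $M$ is a single point. If the agent may choose between the volatilities $\sigma_0$ and $\sigma_0+\delta$, for any $\delta>0$, the strong profit is $T/2$ at every level of noise. By Remark \ref{VolRemark} it is approached by contracts written on output alone.

\section{A View Towards Lump-Sum Payments}
\label{LumpSum}

Much of the literature on volatility control, including \cite{CPT,CH,CHPT}, uses a single payment at time $T$. Theorem \ref{Verification} applies to that setting as well. Let $u$ and $\mathcal U$ be independent of $s$. A contract is now a bounded Borel function $\xi$ of the observed path, measured in units of the agent's utility. The terminal costs are $v(x(T))-\xi$ and $\mathcal V(x(T),\xi)$. The first best value is taken over strong actions and bounded $\F_T$-measurable payments which satisfy the participation constraint.

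\begin{corollary}
Let (PA1) and (PA2) hold, with $\mathcal V$ continuous and of polynomial growth in $x$ locally uniformly in $\xi\in\R$. Let $M$ have at least two points. Then $\Vs=\Vfb$ in the lump-sum model without limited liability.
\end{corollary}

\begin{proof}
Take $v=0$ as before. Let $(\bar a,\bar\xi)$ satisfy the participation constraint, and take $a^*$ and $\tau$ from Theorem \ref{Verification}. Put
\[
\xi^*=\bar\xi+\E\int_0^T\bigl(u(t,x^*,a^*)-u(t,\bar x,\bar a)\bigr)dt .
\]
This is almost surely a bounded Borel function of $o^*$. The principal pays that function of $o$ if $\tau(o)=T$, and pays $-\|\xi^*\|_\infty-2T\sup|u|$ otherwise. Let $a^\circ$ be the cheapest action with the same drift and visible action as $a^*$, as in the proof of Theorem \ref{MainVisible}.

The realized cost of any strong action is almost surely at least that of $a^\circ$. On $\{\tau=T\}$ this follows from Theorem \ref{Verification}(iii), and on $\{\tau<T\}$ from the size of the penalty. So $a^\circ$ is a best response, and it satisfies the participation constraint. As $\eps\to0$ we have $x^*\to\bar x$ and $\xi^*\to\bar\xi$, so the principal's cost tends to that of $(\bar a,\bar\xi)$.
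\end{proof}

Several questions are left open. Our theorems concern values, and we do not assert that an optimal contract exists. The test uses the largest and smallest available drift, so it does not cover $f=e$ with $E=\R$. We have not treated vector valued output, or volatility controls which are only partly revealed by the quadratic variation. Finally, our contracts depend on the whole observed path. The problem restricted to contracts of the form $s(t,x(t))$, also raised in \cite{DH}, is a different one.

\appendix
\section{Technical Theorems}

The following estimate was used in the proof of Theorem \ref{Rigidity}. It is a quantitative form of the uniqueness of the semimartingale decomposition.

\begin{lemma}
\label{DriftLemma}
Let $W$ and $W'$ be Brownian motions of the same filtration, and let $\theta,\theta'$ be progressive and bounded by $\Theta$. Put $X=W-W'+\int_0^\cdot(\theta-\theta')\,dt$. For $\eta\in(0,1]$ let $\rho=\inf\{t:|X_t|>\eta\}\wedge T$. Then
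\[
\E\sup_{t\le\rho}\Bigl|\int_0^t(\theta_r-\theta'_r)\,dr\Bigr|\le C\sqrt\eta,\qquad C=1+2\sqrt{1+4\Theta T}.
\]
\end{lemma}

\begin{proof}
By It\^o's formula,
\[
\E\langle W-W'\rangle_\rho=\E X_\rho^2-2\,\E\int_0^\rho X_t(\theta_t-\theta'_t)\,dt\le\eta^2+4\eta\Theta T .
\]
Doob's inequality gives $\E\sup_{t\le\rho}|W_t-W'_t|\le2\sqrt{\eta(1+4\Theta T)}$. It remains to note that $|X|\le\eta\le\sqrt\eta$ on $[0,\rho]$.
\end{proof}

The proof of Theorem \ref{MainDrift} uses two known results, in which $\sigma(t,x)$ satisfies (PA1). The first is contained in \cite[Theorems 2.1, 2.2 and 4.1]{EPQ}, applied with the Brownian motion $\int\sigma^{-1}dx$.

\begin{theorem}[Backward equations]
\label{BSDEThm}
Work under $\Prob^0$. Let $g_t(z)$ be progressive and uniformly Lipschitz in $z$, with $g_t(0)$ bounded. Then the equation
\[
Y_t=\int_t^Tg_r(Z_r)\,dr-\int_t^TZ_r\,dx(r)
\]
has a unique square integrable adapted solution, and $Y$ is continuous. Moreover:
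\begin{enumerate}
\item[(i)] If $g\le g'$ are two such drivers, then $Y\le Y'$. If also $Y_\rho=Y'_\rho$ at a stopping time $\rho$, then $Y=Y'$, $Z=Z'$ and $g(Z)=g'(Z)$ a.e.\ on $[\rho,T]$.
\item[(ii)] If $g_t(z)$ is a continuous function of $(t,x(t),z)$, then $Z_t=z(t,x(t))$ a.e.\ for a Borel function $z$.
\end{enumerate}
\end{theorem}

The second is due to Zvonkin \cite{Zvo} and Veretennikov \cite{Ver}.

\begin{theorem}[Measurable drift]
\label{Veretennikov}
If $b(t,x)$ is bounded and Borel, then strong existence and pathwise uniqueness hold for $dx=b(t,x)\,dt+\sigma(t,x)\,dW$, from every initial time and state.
\end{theorem}

By conditioning at the initial time and continuing beyond the final one, pathwise uniqueness also holds between two stopping times. This is the form in which we used it.

\end{document}
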